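# Dynamic logic of default rules on Belnapian databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce $\mathbf{BDL}$, a first-order dynamic logic whose states are finite four-valued databases and whose atomic programs are guarded default rules. Loops are test-free, either only add or only delete information, and have persistent prerequisites and exceptions. We classify loops by a finite monoid $M$ recognising their sequences of rules, and prove two dichotomies. Truth in a given database and validity over databases of bounded treewidth are decidable iff $M$ belongs to the variety $\mathbf{DS}$. Here modalities may be nested and rules may create individuals. The same condition characterises decidability of partial correctness over all finite databases, for assertions in the guarded fragment whose rules have unchanging guards, add a single fact and cannot trigger their own exceptions.

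## 1 Introduction

A Belnap–Dunn state [6, 12] keeps separate records of what is told true and what is told false. It can therefore model a database that is silent on some questions and contradictory on others. Sedlár [23] combined such states with propositional dynamic logic in order to reason about programs that transform databases. His examples are default rules, the closed-world assumption and the removal of inconsistencies. In his logic $\mathbf{BPDL}$, as in the later $\mathbf{4DL}$ [8], atomic programs are abstract relations between states. He names a first-order version as a task for future work.

This article studies a first-order logic, $\mathbf{BDL}$, whose states are databases and whose atomic programs are rules that modify them. The difficulty lies in iteration. Defaults can block one another, so their order matters, and a regular program constrains this order globally. We determine exactly which finite monoids of such constraints preserve decidability.

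All our loops are test-free and change information in one direction. Their rules are guarded and have prerequisites and exceptions that persist when information grows. Under these assumptions the boundary is the variety $\mathbf{DS}$ in two settings:

- the full language, with nested modalities, deletion and creation of individuals, evaluated in a given database or over databases of bounded treewidth (Theorem 3.3);
- partial correctness over *all* finite databases, for the guarded assertions of Definition 3.4 (Theorem 3.5).

In particular, free iteration $(\delta_1\cup\dots\cup\delta_r)^*$ is decidable in both settings, and remains so under constraints computed in any finite group. Sections 2 and 3 define the logic. Sections 4 and 5 prove decidability, by different methods, and Section 6 proves undecidability.

Earlier work on verifying database updates obtains decidability by, for example, bounding the number of values in a state [4], omitting iteration [1] or restricting dependencies between effects [25]. Iterating non-monotone rules simultaneously at all individuals leads to undecidability already in modal logic [10]. Our rules are applied one instance at a time. Treewidth has been used to compute extensions of propositional default theories [13], where no program controls the order of application.

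The closest precedents for Section 4 are the regularity of reachability for ground tree rewriting [9] and for word transducers of bounded local depth [18]. Our bound on crossings is akin to Hashiguchi's rank [17]. Ramsey arguments for rearranging words appear in [7], and $\mathbf{DS}$ appears in Amarilli and Paperman's study of shuffles under regular constraints [3]. Section 5 relies on a theorem of Bárány and Bojańczyk [5]. Section 6 uses two known sources of undecidability, comparison of cardinalities [19] and functionality in guarded logic [14].

## 2 Rules on Belnapian databases

Vocabularies are finite and relational. A *literal* has the form $P(\bar x)$ or ${\sim}P(\bar x)$. First-order formulas are built from atoms, equalities and $\bot$ by ${\sim},\land,\lor,\to,\exists,\forall$. We put $\neg\phi:=\phi\to\bot$ and $\top:={\sim}\bot$. The connectives are interpreted as by Odintsov and Wansing [21].

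**Definition 2.1.** A *database* $D$ consists of a finite, possibly empty, domain $|D|$ and a set of *facts*, that is, literals with arguments in $|D|$. Verification ($\models^+$) and falsification ($\models^-$) are defined as follows.

1. $P(\bar a)$ is verified iff $P(\bar a)$ is a fact, and falsified iff ${\sim}P(\bar a)$ is a fact. Equality and $\bot$ are classical.
2. ${\sim}$ exchanges verification and falsification.
3. A conjunction is verified iff both conjuncts are, and falsified iff at least one is. Disjunction is dual. The quantifiers act as conjunction and disjunction over $|D|$.
4. $\phi\to\psi$ is verified iff $\phi$ is not verified or $\psi$ is. It is falsified iff $\phi$ is verified and $\psi$ is falsified.

The *treewidth* of $D$ is that of the graph joining individuals that occur in a common fact.

**Definition 2.2.** A *rule* with variables $\bar x$ is an *expansion* or a *contraction*, written respectively
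$$\psi(\bar x):{\sim}\theta(\bar x)\ /\ \exists\bar z\,\chi(\bar x,\bar z)\qquad\text{and}\qquad \psi(\bar x):{\sim}\theta(\bar x)\ /\ {-}\chi(\bar x).$$
The *prerequisite* $\psi$ and the *exception* $\theta$ are first-order formulas. The *conclusion* $\chi$ is a conjunction of literals. If $\bar x$ has more than one variable, some conjunct of $\psi$ must be a literal containing all of $\bar x$, the *guard* of the rule.

To apply the rule to $D$, choose $\bar a$ with $D\models^+\psi(\bar a)$ and $D\not\models^+\theta(\bar a)$. An expansion adds distinct new individuals $\bar b$ and the facts in $\chi(\bar a,\bar b)$. A contraction deletes the facts in $\chi(\bar a)$ and keeps the domain. An application must change $D$.

The tuple $\bar z$ may be empty, and we omit "$:{\sim}\theta$" if $\theta=\bot$. The justification ${\sim}\theta$ has to be unfalsified at the moment of application, as in [23]. Unlike in Reiter's extensions [22], it may be falsified later.

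**Example 2.3.** The default $\mathit{Bird}(x):\mathit{Flies}(x)\,/\,\mathit{Flies}(x)$ is a rule with exception ${\sim}\mathit{Flies}(x)$. The closed-world assumption for $P$ is $\top:{\sim}P(x)\,/\,{\sim}P(x)$. The contraction
$$P(x)\land{\sim}P(x):{\sim}\mathit{Confirmed}(x)\ /\ {-}P(x)$$
removes an inconsistency. The expansion $P(x)\,/\,\exists z(R(x,z)\land P(z))$ reaches databases of unbounded size from a single fact.

## 3 $\mathbf{BDL}$

Programs are given by
$$\alpha::=\delta\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\phi?,$$
where $\delta$ is a rule, whose variables count as bound. Formulas are formed by the first-order operations together with $[\alpha]\phi$ and $\langle\alpha\rangle\phi$.

**Definition 3.1.** A rule relates $D$ to the results of its applications to $D$. A test $\phi?$ is the identity on databases verifying $\phi$ under the current assignment. The other operations are composition, union and reflexive transitive closure. The formula $[\alpha]\phi$ is verified iff all $\alpha$-successors verify $\phi$, and falsified iff some $\alpha$-successor falsifies $\phi$. The clauses for $\langle\alpha\rangle\phi$ are dual.

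For instance, $[\delta^*]\langle\kappa^*\rangle\neg\exists x(P(x)\land{\sim}P(x))$ says that $\kappa$ can restore consistency about $P$ after any number of applications of $\delta$.

A *loop* is a starred subprogram that does not lie inside another starred subprogram. A literal is *rigid* for a program if its predicate occurs in no conclusion of that program. The formulas *persistent* for a loop are built from literals, $x=y$, ${\sim}(x=y)$, $\top$ and $\bot$ by:

- $\land$, $\lor$ and $\exists x$;
- $\forall\bar y(\lambda\to\cdot\,)$, where $\lambda$ is a rigid literal containing $\bar y$;
- $\forall x$, if no rule of the loop creates individuals.

By induction, a verified persistent formula stays verified when non-rigid facts are added. If the loop creates individuals, it also stays verified when individuals are added. Without creation, every implication-free first-order formula becomes persistent once ${\sim}$ is pushed inwards.

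A test-free program $\beta$ is a regular expression over the set $\Delta$ of its rules. Let $L(\beta)$ be its language. A monoid $M$ *recognises* $L\subseteq\Delta^*$ if $L$ is the preimage of a subset of $M$ under a morphism $\eta:\Delta^*\to M$.

**Definition 3.2.** A formula is *$M$-controlled* if each of its loops satisfies the following conditions.

1. It contains no tests.
2. Its rules are all expansions or all contractions.
3. Their prerequisites and exceptions are persistent for the loop.
4. Its language is recognised by $M$.

In a finite monoid, $y$ *divides* $x$ if $x\in MyM$. The classes of mutual divisibility are the *$\mathcal J$-classes*. The variety $\mathbf{DS}$ consists of the finite monoids in which every $\mathcal J$-class containing an idempotent is closed under multiplication [2]. It is closed under finite direct products and contains all finite groups and finite commutative monoids. It does not contain the syntactic monoid of $(\delta_1\delta_2)^*$. *Free* loops $(\delta_1\cup\dots\cup\delta_r)^*$ satisfy condition 4 for every $M$.

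**Theorem 3.3.** *Let $M$ be a finite monoid.*

1. *If $M\in\mathbf{DS}$, it is decidable whether a given database verifies a given $M$-controlled sentence. It is also decidable, given $k$, whether all databases of treewidth at most $k$ verify it.*
2. *If $M\notin\mathbf{DS}$, the first problem is undecidable already for the empty database, and the second is undecidable for each fixed $k$.*

Validity over all databases is undecidable even without programs, by Trakhtenbrot's theorem. To remove the bound on treewidth, we restrict quantification. A formula is *guarded* if it is built from literals, $x=y$, ${\sim}(x=y)$, $\top,\bot$ by $\land,\lor,\to$ and the quantifications $\exists\bar y(\lambda\land\phi)$ and $\forall\bar y(\lambda\to\phi)$. The guard $\lambda$ is a literal or an equality $y=y$, and contains $\bar y$ and all free variables of $\phi$.

**Definition 3.4.** A *guarded correctness assertion* is a sentence $\phi\to[\alpha]\phi'$ in which $\phi$, $\phi'$ and all tests are guarded sentences, and every rule has the form $\psi:{\sim}\theta\,/\,\chi$, where:

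- (G1) $\chi$ is one literal, containing exactly the variables of the rule;
- (G2) $\psi$ and $\theta$ are guarded and use $\to$ only in guarded universal quantifications, and all guards in the rule are literals rigid for $\alpha$;
- (G3) no literal of $\theta$ has the same predicate and sign as $\chi$.

The first two rules of Example 2.3 have this form.

**Theorem 3.5.** *For a finite monoid $M$, validity of $M$-controlled guarded correctness assertions over all finite databases is decidable iff $M\in\mathbf{DS}$.*

We need two standard facts. From now on, $n\geq1$ is such that $x^n$ is idempotent for all $x\in M$.

**Lemma 3.6.**

1. *If $M\in\mathbf{DS}$, $e$ is idempotent and $y$ is a product of divisors of $e$, then $e(ye)^n=e$.*
2. *If $M\notin\mathbf{DS}$, there are $g,g'\in M$ with $gg'g=g$ and $g\notin Mg^2M$.*

*Proof.* (1) Let $J$ be the class of $e$, and let $e=uxv$. Then $f=xveu$ lies in $J$, since $e=ufxv$. For $z\in J$ we have $zf\in J$. As $z$ divides $zx$ and $zx$ divides $zf$, also $zx\in J$. By induction, $eye\in J$. In a finite monoid $eMe\cap J$ is a group with identity $e$. Hence $e(ye)^n=(eye)^n=e$.

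(2) Take a $\mathcal J$-class $J$ that contains an idempotent and is not closed under multiplication. If $g^2\in J$ for all $g\in J$, then all $\mathcal H$-classes of $J$ are groups, and $J$ is closed under multiplication by the Clifford–Miller theorem. So some $g\in J$ has $g^2\notin J$. Since $J$ contains an idempotent, $g$ is regular. ∎

## 4 Decidability

We prove Theorem 3.3(1) by a translation into weak monadic second-order logic (WMSO) over a full infinite tree $T$ of finite degree. Set variables range over finite sets. WMSO formulas translate effectively into deterministic bottom-up tree automata, and the WMSO theory of $T$ is decidable [11, 24]. The main task is to translate loops.

Fix $\eta:\Delta^*\to M\in\mathbf{DS}$.

**Lemma 4.1.** *One can compute $N$ with the following property. If $x_1,\dots,x_N$ are words and each $x_i'$ is a permutation of $x_i$, then for some non-empty set of indices $i$, replacing $x_i$ by $x_i'$ leaves $\eta(x_1\cdots x_N)$ unchanged.*

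*Proof.* Colour each pair $i<j\leq N+1$ by
$$\bigl(\eta(x_i\cdots x_{j-1}),\ \eta(x_i'x_{i+1}\cdots x_{j-1})\bigr).$$
For large enough $N$, Ramsey's theorem gives a homogeneous set $i_0<\dots<i_{2n+1}$, of colour $(e,y)$ say. Then $e$ is idempotent and $y$ is a product of divisors of $e$. Make the replacements at $i_1,i_3,\dots,i_{2n-1}$. The image of $x_{i_0}\cdots x_{i_{2n+1}-1}$ was $e$ and becomes $e(ye)^n=e$. ∎

Let $I$ be a finite set whose members are labelled by letters of $\Delta$. An *event* is a pair in $T\times I$. Finite sets of events are represented by tuples of finite sets of nodes. Let $\mathrm{On}(e,X)$ and $\mathrm{Off}(e,X)$ be WMSO properties of an event $e$ and a finite set $X$ of events, possibly with further parameters. Assume that both are preserved when $X$ grows.

A *run* is a sequence $e_1\cdots e_t$ of distinct events such that, writing $X_j=\{e_1,\dots,e_j\}$, we have $\mathrm{On}(e_j,X_{j-1})$ and not $\mathrm{Off}(e_j,X_{j-1})$ for all $j$. Its *value* is the $\eta$-image of its sequence of labels. A *crossing* of an edge of $T$ is a pair of consecutive events on opposite sides of that edge.

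**Lemma 4.2 (Crossing Lemma).** *One can compute $K$, independent of the parameters, such that every run can be reordered into a run of the same value with at most $K$ crossings of each edge.*

*Proof.* Take a deterministic bottom-up automaton, with $q$ states, that reads the parameters, $X$ and a marked event $e$, and whose state at the root determines both $\mathrm{On}(e,X)$ and $\mathrm{Off}(e,X)$.

Fix an edge. Call the events below it *inner* and the others *outer*, and split each $X$ as $X^{\rm in}\cup X^{\rm out}$. The *inner profile* of $X$ is the set of triples $(Q,e,Y)$ such that $Q\in\{\mathrm{On},\mathrm{Off}\}$, $e$ is outer, $Y$ is a finite set of outer events, and $Q(e,X^{\rm in}\cup Y)$ holds. The *outer profile* is defined symmetrically.

The inner profile is determined by the state reached just below the edge when no inner event is marked. The outer profile is determined by the two sets of states there that lead to On and to Off at the root. So the pair of profiles takes at most $c=q4^q$ values. Both profiles grow with $X$. Hence fewer than $c$ events of a run change the pair. Removing these events leaves at most $c$ *stretches* on which both profiles are constant.

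Within a stretch, every interleaving of the inner and outer subsequences again gives a run. Indeed, an inner event is preceded by the same inner events as before, and by a set of outer events with the same outer profile. The same argument applies to outer events.

Define the *cost* of a run as the sum of the tree distances between consecutive events. Among runs with the given events and value, choose one of least cost. Put $K=c(4N+2)$, with $N$ from Lemma 4.1, and suppose that some edge has more than $K$ crossings. Then one of its stretches has more than $4N$ crossings. This stretch contains $N$ consecutive factors of the form $uvu'v'$, where all four words are non-empty, $u,u'$ lie on one side of the edge and $v,v'$ lie on the other. By Lemma 4.1, we can replace a non-empty set of these factors by the corresponding $uu'vv'$ without changing the value. The result is a run.

Each replacement keeps the first and last event of the factor. It changes three junctions, all crossing the edge, into three junctions with the same six endpoints, only one of which crosses the edge. Let $d$ be the sum of the distances from these endpoints to the nearer end of the edge. The old junctions cost $d+3$, and the new ones cost at most $d+1$. This contradicts minimality. ∎

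**Theorem 4.3.** *For each $g\in M$, the property "$X$ is the set of events of a run of value $g$" is effectively WMSO-definable.*

*Proof.* Consider a run with at most $K$ crossings of each edge. For a node $v$, a *$v$-block* is a maximal factor of the run whose events lie in the subtree at $v$. There are at most $K+1$ such blocks, which we number in order. The *parts* of $v$ are the blocks of its children and the single events at $v$. They are disjoint factors of the run, and each lies in one $v$-block.

Label $v$ by the list of its parts in temporal order. Name each part by a child and a block number, or by a member of $I$, and record which $v$-block contains it. There are finitely many possible labels, and only finitely many nodes have a non-empty list.

For an event in the subtree at $v$, the part of $v$ containing it is found by following the labels upwards. This is a finite-state computation along a path, so it is WMSO-definable. Two distinct events lie in different parts of their least common ancestor, whose label therefore gives their order. Thus one WMSO formula defines the order $\prec$ of the run from the labelling.

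The required formula says that there is a labelling such that:

- $\prec$ linearly orders $X$;
- for each $e\in X$, On holds and Off fails of $(e,\{e'\in X:e'\prec e\})$;
- the product of the labels along $\prec$ has image $g$.

The last condition is expressed by guessing the image of every prefix. The formula implies that a suitable run exists. The converse follows from Lemma 4.2. ∎

*Proof of Theorem 3.3(1).* A database is described up to isomorphism by a first-order sentence, so it suffices to decide validity for treewidth at most $k$. Choose $m\geq k$ such that every rule has at most $m+1$ variables $\bar x\bar z$.

*Representing databases.* Let $T$ be the full tree whose directions are the subsets of $W=\{0,\dots,m\}$. Every node has a slot for each $i\in W$. Identify slot $i$ of $v$ with slot $i$ of its child $vS$ when $i\in S$. The resulting classes are *individuals*, and the individuals in the slots of $v$ form the *bag* of $v$.

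For $S\subsetneq W$, the nodes $vW^jS$, $j\geq0$, share the slots in $S$ with $v$. Their other slots hold pairwise distinct individuals. Hence:

(E) Any subset of a bag lies in a bag whose remaining slots avoid a prescribed finite set of individuals.

A database is *on $T$* if its domain consists of individuals of $T$ and the arguments of each fact lie in one bag. Up to isomorphism, the databases of treewidth at most $k$ are exactly those on $T$ that use only slots $0,\dots,k$. One direction is immediate. For the other, place the bags of a tree decomposition from the root downwards, using (E).

Record an individual or a fact at any node whose bag contains it, by its slot numbers. This codes databases on $T$ by tuples of finite sets. Equality of individuals, membership in the domain and presence of a fact are WMSO-definable.

Now allow only applications of rules whose arguments $\bar a\bar b$ lie in one bag. This does not change truth in databases on $T$. The tuple $\bar a$ always lies in a bag, because it is guarded or has at most one member. By (E), we can choose $\bar b$ in a bag with $\bar a$, and all choices of $\bar b$ give databases isomorphic over the old domain. Since domains never shrink, the claim follows by simultaneous induction on formulas and programs.

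*Translating formulas.* We translate each formula into two WMSO formulas, for verification and falsification, and each program into a WMSO relation between codes. In every case except loops, we simply write out the semantic clause.

Consider a loop started in $D$, with the code of $D$ as a parameter. An event consists of a node, a rule of the loop and an assignment of slots to its variables. The variables $\bar z$ receive distinct slots not assigned to $\bar x$. An event thus determines arguments $\bar a\bar b$.

For a loop of expansions, let $D[X]$ be obtained from $D$ by first adding the individuals $\bar b$ of all events in $X$, and then adding those facts of their conclusions whose arguments lie in the enlarged domain. Define:

- $\mathrm{On}(e,X)$: $\bar a$ lies in $D[X]$ and $D[X]\models^+\psi(\bar a)$.
- $\mathrm{Off}(e,X)$: $\bar a$ lies in $D[X]$ and $D[X]\models^+\theta(\bar a)$; or a member of $\bar b$ lies in $D[X]$; or $\bar b$ is empty and all facts of $\chi(\bar a)$ are in $D[X]$.

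For a loop of contractions, let $D[X]$ be $D$ without the facts in the conclusions of events in $X$. Both properties are false unless $\bar a$ lies in $D$, and otherwise:

- $\mathrm{On}(e,X)$: $D[X]\not\models^+\theta(\bar a)$.
- $\mathrm{Off}(e,X)$: $D[X]\not\models^+\psi(\bar a)$, or no fact of $\chi(\bar a)$ is in $D[X]$.

In both cases the properties are WMSO-definable and, by persistence, preserved when $X$ grows. No event can be applied twice. So the runs are exactly the sequences of allowed applications starting in $D$, and a run with event set $X$ ends in $D[X]$. As $M$ recognises the language of the loop, Theorem 4.3 supplies its translation.

Validity is now expressed by a WMSO sentence about $T$, and so is decidable. ∎

## 5 Partial correctness

This section proves the positive half of Theorem 3.5. Guarded formulas cannot detect the copying of individuals. We use copies to make many applications simultaneous, and then order those applications to meet the regular constraint.

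The assertion $\phi\to[\alpha]\phi'$ is invalid iff $\phi?;\alpha;(\neg\phi')?$ can be executed from some database. By distributing composition over union, it suffices to decide this for programs
$$\pi=\phi_0?;\beta_1;\phi_1?;\dots;\beta_r;\phi_r?,$$
where each $\beta_j$ is a rule or a loop. Databases with empty domain can be checked directly.

Let $\Delta$ be the set of rules of $\pi$. Let $\Phi$ be the set of subformulas of their prerequisites, exceptions and conclusions. The *content* of a word is the set of its letters. After replacing $M$ by a direct power, we have a morphism $\eta:\Delta^*\to M\in\mathbf{DS}$ such that membership in the language of each loop depends only on image and content.

Put $\ell=|M|\,n^{|\Delta|}2^{|\Delta|}$. By the pigeonhole principle for prefixes, every word can be *shortened* to length below $\ell$ without changing its image, its content or its letter counts modulo $n$.

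### 5.1 Four lemmas

In this section an *event* is a pair $(\delta,\bar a)$ of a rule and its arguments. Let $E$ be a set of events whose conclusions are distinct and absent from $D$. For $\tau:E\to\{1,2,\dots\}$, let $D_t$ be $D$ together with the conclusions of the events of time at most $t$. We call $\tau$ a *timing from $D$* if every event of time $t$ satisfies
$$D_{t-1}\models^+\psi(\bar a)\qquad\text{and}\qquad D_t\not\models^+\theta(\bar a).$$
By persistence, every enumeration of $E$ by non-decreasing time is then a legal sequence of applications. Conversely, by (G3), every legal sequence gives a timing.

Treat $P$ and ${\sim}P$ as separate classical predicates. Verification of a guarded formula is then expressed in the classical guarded fragment. Let $\mu\mathrm{GF}$ be the extension of this fragment by least and greatest fixed points [15]. Finite satisfiability for $\mu\mathrm{GF}$ is decidable [5].

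Constants and nullary symbols may be allowed. To eliminate them, append a non-empty tuple containing the constants to every predicate and fixed-point variable, relativise to a new domain predicate carrying this tuple, and quantify the tuple existentially under a new guard.

**Lemma 5.1 (Timing Lemma).** *One can construct a $\mu\mathrm{GF}$ sentence such that a finite structure $(D,E)$, with one predicate for the events of each rule, has an expansion by auxiliary relations satisfying the sentence iff $E$ has a timing from $D$.*

*Proof.* See Appendix A. ∎

We cut words into *items*. An item is either a single letter or a non-empty factor designated as a *box*. A box of content $\Gamma$ is *anchored* if, within its word, it is immediately preceded by $|M|$ consecutive groups of items, each group of content $\Gamma$, and immediately followed by $|M|$ such groups.

**Lemma 5.2.** *Given $r$ and a computable function $f$, one can compute $K$ with the following property. Any $r$ words can be cut into a total of $s\leq K$ items so that every box is anchored and is a concatenation of at least $f(s)$ words, each having the content of the box.*

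*Proof.* See Appendix B. ∎

**Lemma 5.3.** *Let $x$ and $x'$ each be a concatenation of $|M|$ words of content $\Gamma$. Let $u,v,y,v'\in\Gamma^*$. Suppose that $u$ and $vyv'$ have the same letter counts modulo $n$, and that $y$ contains each letter of $\Gamma$ at least $\ell+n$ times. Then $y$ has a permutation $y'$ with*
$$\eta(xvy'v'x')=\eta(xux').$$

*Proof.* Call a word *balanced* if all its letter counts are divisible by $n$. We first show that for each $p\in\Gamma^*$ there is $p'\in\Gamma^*$ with $pp'$ balanced and $\eta(xpp')=\eta(x)$.

By the pigeonhole principle, $x=x_1wx_2$, where $w$ has content $\Gamma$ and $\eta(x_1w)=\eta(x_1)$. Put $e=\eta(w)^n$ and $pp'=(pw^nx_2)^n$. Since $\eta(x_2p)$ is a product of divisors of $e$, Lemma 3.6 gives
$$\eta(xpp')=\eta(x_1)\,e\,\bigl(\eta(x_2p)e\bigr)^n\,\eta(x_2)=\eta(x).$$
The mirror image of this claim holds for $x'$.

We may assume that equal letters of $y$ are adjacent. Choose $z_1,z_2\in\Gamma^*$ such that $vyz_1$ and $z_2v'$ are balanced, $\eta(xvyz_1)=\eta(x)$ and $\eta(z_2v'x')=\eta(x')$. Then $z_1uz_2$ is balanced. Shorten it to $z$. We have $\eta(xvyzv'x')=\eta(xux')$.

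Remove the letters of $z$, with multiplicities, from $y$, obtaining $y_0$. The exponent of each letter drops by a multiple of $n$ and remains at least $n$. So $\eta(y_0)=\eta(y)$, and $y'=y_0z$ works. ∎

We next define copying. Let $D^1,\dots,D^h$ be databases with a common domain $U$. Let $C\subseteq U$ and $m_i:U\setminus C\to\{1,2,\dots\}$. *Component $i$* consists of $C$ and $m_i(a)$ copies of each $a\in U\setminus C$. Different components share only $C$. Let $\mathrm{pr}$ send copies to their originals and fix $C$.

An *$i$-lift* is a tuple in component $i$ on whose set of members $\mathrm{pr}$ is injective. The *sum* $S$ has the union of the components as its domain. Its facts are the $\lambda(\bar a)$ such that, for some $i$, $\bar a$ is an $i$-lift and $\lambda(\mathrm{pr}\,\bar a)$ is a fact of $D^i$.

**Lemma 5.4.** *Let $\Psi$ be a set of guarded formulas closed under subformulas. Suppose that all $D^i$ have the same facts over $C$ and verify the same instances of $\Psi$ with parameters in $C$. Then, for $\phi\in\Psi$ and every $i$-lift $\bar a$,*
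$$S\models^+\phi(\bar a)\iff D^i\models^+\phi(\mathrm{pr}\,\bar a).$$

*Proof.* We use induction on $\phi$. Literals follow from agreement over $C$, and equalities from injectivity. The connectives are immediate.

Consider a guarded existential formula, with $\bar a$ listing the values of its free variables. A witness in $D^i$ lifts to component $i$ if we reuse the copies occurring in $\bar a$. Conversely, a witness in $S$ forms a $j$-lift together with $\bar a$, for some $j$, because of the guard. So $D^j\models^+\phi(\mathrm{pr}\,\bar a)$. If $\bar a$ has a member outside $C$, then $j=i$. Otherwise $D^i$ and $D^j$ agree on this instance. For a universal formula, apply the same argument to counterexamples. ∎

### 5.2 The decision procedure

A *sketch* consists of words $w_j\in L(\beta_j)$, $1\leq j\leq r$, cut into items with all boxes anchored.

**Definition 5.5.** A *realisation* of a sketch consists of a database $D$, a set $C\subseteq|D|$ and a sequence of sets of events, called *stages*. There is one stage for each letter item and there are three for each box, in the order of the items. Adding their conclusions successively to $D$ gives a sequence of databases. We require the following.

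- (R1) Each stage has a timing from the database preceding it.
- (R2) $D$ verifies $\phi_0$, and the database reached after the stages of $w_1,\dots,w_j$ verifies $\phi_j$.
- (R3) The stage of a letter $\delta$ consists of one event $(\delta,\bar a)$, with $\bar a$ in $C$.
- (R4) The stages of a box of content $\Gamma$ use only rules in $\Gamma$. The middle stage uses all of them, and changes the verification of no instance of $\Phi$ with parameters in $C$.
- (R5) For $F\subseteq|D|\setminus C$, let the vector $c(F)$ count modulo $n$, for each box and rule, the events whose set of arguments outside $C$ is exactly $F$. Let $c^*$ be the vector of letter counts of the boxes modulo $n$. Then $c^*-c(\emptyset)$ lies in the group generated by the $c(F)$ with $F\neq\emptyset$.

**Lemma 5.6.** *If some sketch has a realisation, then $\pi$ can be executed from some database.*

*Proof.* We form a sum over $C$ of copies of $D$, and lift events in the same way as facts. Events over $C$ occur once in the sum. A component with multiplicities $m$ contributes the further count vector
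$$p(m)=\sum_{F\neq\emptyset}c(F)\prod_{a\in F}m(a).$$
Let $m_G$ be $1$ on $G$ and $n$ elsewhere. Then $p(m_G)=\sum_{\emptyset\neq F\subseteq G}c(F)$. By inclusion–exclusion, every $c(F)$ with $F\neq\emptyset$ lies in the group generated by the $p(m_G)$. This group is finite, so (R5) expresses $c^*-c(\emptyset)$ as a sum of vectors $p(m_G)$.

Take one component for each summand. For each $\delta\in\Delta$, add $n(\ell+1)$ components with all multiplicities $1$, *reserved for $\delta$*. These contribute zero modulo $n$. The total count vector is therefore $c^*$.

Give each lifted event the time of its original within its stage. Lemma 5.4, with all components at the same time, shows that this gives timings and that the tests remain verified. By (R3), letter stages still contain one event each.

We now change the timing of the middle stage of each box. Let $\Gamma$ be its content. By (R4), this stage has no event over $C$. For each $\delta\in\Gamma$, choose the time $t_\delta$ of a $\delta$-event in the stage, and put $t^*=\max_{\delta\in\Gamma}t_\delta$. Delay all events of the stage in the components reserved for $\delta$ by $t^*-t_\delta$.

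At every moment, each component now represents a database between the beginning and the end of the original stage. By (R4) and persistence, these databases agree on the facts and the instances of $\Phi$ over $C$. So Lemma 5.4 shows that we still have a timing. At time $t^*$, it has at least $\ell+n$ events for each rule in $\Gamma$.

Finally, process the boxes of the sketch one at a time. For a box $u$, list the events of its three stages, stage by stage and by non-decreasing time. Their rules form a word $vyv'$, where $y$ lists the events of time $t^*$ in the middle stage. This word has the same content as $u$ and the same letter counts modulo $n$. Every permutation of $y$ gives a legal order.

Apply Lemma 5.3 to the current anchors of $u$, and replace $u$ by the resulting $vy'v'$. The image and content of the word $w_j$ containing the box are unchanged. The other boxes stay anchored, since no item changes its content. If $\beta_j$ is a single rule, $w_j$ has no boxes. Thus, after all replacements, each $w_j$ still lies in $L(\beta_j)$, and the chosen orders form an execution of $\pi$ from the sum. ∎

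**Lemma 5.7.** *One can compute a bound such that, if $\pi$ can be executed, some sketch has a realisation with both the length of the sketch and $|C|$ within that bound.*

*Proof.* Let $d$ bound the number of variables of a rule and the number of free variables of a member of $\Phi$. Apply Lemma 5.2, with $f(s)=|\Phi|(sd+1)^d+1$, to the $r$ words of an execution. Let $C$ consist of the arguments of the events at letter items. Then $|C|\leq sd\leq Kd$.

There are fewer than $f(s)$ instances of $\Phi$ over $C$, and each changes its verification at most once. So every box has a factor of full content during which none of them changes. Take this factor as the middle stage, and the parts before and after it as the other two stages.

Shorten each box to obtain a sketch of length at most $K\ell$. Conditions (R1)–(R4) hold by construction, and (R5) holds because $c^*=\sum_Fc(F)$. ∎

*Proof of decidability in Theorem 3.5.* Enumerate the sketches and the sizes of $C$ within the bound of Lemma 5.7. Name the members of $C$ by constants. Introduce predicates for the events of each stage and for the facts after it.

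Lemma 5.1 expresses (R1). The relations between successive databases and conditions (R2)–(R4) are expressed by guarded sentences. As for (R5), the vector $c(\emptyset)$ is determined by ground atoms. If $c(F)\neq0$, then $F$ consists of the arguments outside $C$ of some event. So, for each non-zero vector $b$, the statement "$c(F)=b$ for some $F\neq\emptyset$" is a disjunction of existential sentences guarded by event atoms. Condition (R5) is a Boolean combination of these statements and ground atoms.

Realisability is thus finite satisfiability of a $\mu\mathrm{GF}$ sentence, which is decidable. Lemmas 5.6 and 5.7 complete the proof. ∎

## 6 Undecidability

Outside $\mathbf{DS}$, a loop can compare cardinalities. Let each of $\xi(\bar x)$ and $\zeta(\bar y)$ be either a literal or a formula with one free variable built from atoms and equalities by $\land,\lor,\exists$. Let $A,B$ be new predicates. Write $\#\xi$ for the number of tuples verifying $\xi$.

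**Lemma 6.1.** *If $M\notin\mathbf{DS}$, there is an $M$-controlled program $\mathrm{cmp}(\xi,\zeta)$ that can be executed from a database without $A$- and $B$-facts iff $\#\xi\leq\#\zeta$.*

*Proof.* Let $\delta$ be $\xi/A(\bar x)$ and let $\delta'$ be $\zeta/B(\bar y)$. Map them to the elements $g,g'$ of Lemma 3.6(2), and put
$$L=\{w:g\,\eta(w)=g\}.$$
This language is recognised by $M$, satisfies $L=L^*$ and contains $\delta'\delta$. So it is the language of a loop $\beta^*$.

If $w\in L$ had more occurrences of $\delta$ than of $\delta'$, then $\delta w$ would contain $\delta\delta$. This would give $g\in Mg^2M$, which is false. On the other hand, $L$ contains every $(\delta'\delta)^j$. Each application marks one new tuple. Hence $\beta^*;(\forall\bar x(\xi\to A(\bar x)))?$ is as required. ∎

Write $\xi\approx\zeta$ for $\langle\mathrm{cmp}(\xi,\zeta)\rangle\top\land\langle\mathrm{cmp}(\zeta,\xi)\rangle\top$.

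*Proof of Theorem 3.3(2).* Solvability in the natural numbers of systems of equations $x=1$, $x=y$, $x+y=z$ and $xy=z$ is undecidable [20]. By copying unknowns, assume that the unknowns of each equation are distinct and that no unknown occurs in two product equations.

Take a unary predicate $N_x$ for each unknown. Let $\gamma$ be the union of the following rules:

- $\top\,/\,\exists u\,N_x(u)$, for each $x$ that is not the result of a product;
- $N_x(u)\,/\,\exists v(E(u,v)\land N_z(v))$, for each equation $xy=z$.

From the empty database, $\gamma^*$ generates pairwise disjoint sets $N_x$. For $xy=z$, the set $N_z$ is the disjoint union of the sets of $E$-successors of members of $N_x$. The sizes of these successor sets, and of the sets generated by rules of the first kind, are arbitrary.

Express $x=1$ in first-order logic, $x=y$ by $N_x\approx N_y$, and $x+y=z$ by $(N_x\lor N_y)\approx N_z$. Express $xy=z$ by
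$$[\,N_x(u)/S(u)\,]\ \bigl(\exists u(S(u)\land E(u,v))\approx N_y(v)\bigr),$$
where $S$ is new. This says that each member of $N_x$ has $\#N_y$ successors.

Let $\sigma$ be the conjunction of these sentences. The empty database verifies $\langle\gamma^*\rangle\sigma$ iff the system is solvable. For validity at treewidth at most $k$, use $\neg\exists u(u=u)\to\langle\gamma^*\rangle\sigma$. ∎

*Proof of undecidability in Theorem 3.5.* It is undecidable whether a finite set of Wang tiles tiles some torus [16]. Let the guarded sentence $\sigma$ say that each individual has exactly one tile, that tiles match along $H$ and $V$, and that
$$\forall x\exists yzw\,G(x,y,z,w),$$
$$\forall xyzw\bigl(G(x,y,z,w)\to H(x,y)\land V(x,z)\land V(y,w)\land H(z,w)\bigr).$$
A tiled torus gives a model in which $H$ and $V$ are functions. Conversely, in a non-empty finite model where they are functions, they commute. The tile of $H^iV^j(a)$ is then eventually periodic in $i$ and $j$, so some torus is tiled.

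Under $\sigma$, the relation $H$ is a function iff $\#H\leq\#(x=x)$, and likewise for $V$. Let $\sigma'$ add to $\sigma$ that the domain is non-empty and that the auxiliary predicates have no facts. Then
$$\sigma'\to[\mathrm{cmp}(H,x=x);\mathrm{cmp}(V,x=x)]\bot,$$
with separate auxiliary predicates in the two comparisons, is an $M$-controlled guarded correctness assertion. It is invalid iff some torus is tiled. ∎

The restrictions on loops are needed even without a regular constraint.

**Proposition 6.2.** *For the trivial monoid, the decidability in Theorem 3.3 fails if any one of conditions 1–3 of Definition 3.2 is dropped, tests being ignored in condition 4. The decidability in Theorem 3.5 fails if (G3) is dropped.*

*Proof.* For the first claim, it suffices to replace $\mathrm{cmp}(\xi,\zeta)$ for unary $\xi,\zeta$. Put $p=\exists y(A(y)\land\neg A'(y))$ and $q=\exists y(B(y)\land\neg B'(y))$. Starting without auxiliary facts, the rules
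$$\xi\land\neg p\land\neg q\,/\,A(x),\quad \zeta\land p\land\neg q\,/\,B(x),\quad A(x)\land q\,/\,A'(x),\quad B(x)\land\neg p\,/\,B'(x)$$
can only be applied cyclically. Their free loop, followed by the test $\forall x(\xi\to A'(x))$, compares $\#\xi$ with $\#\zeta$. It violates only condition 3. If the conditions on $p,q$ are moved into tests, it violates only condition 1.

For condition 2, let $p,q$ instead be nullary predicates. Use the free loop of
$$\xi:{\sim}(A(x)\lor p)\,/\,A(x)\land p,\qquad \zeta\land p:{\sim}(B(x)\lor q)\,/\,B(x)\land q,\qquad p\land q\,/\,{-}(p\land q),$$
followed by the test $\neg p\land\forall x(\xi\to A(x))$.

Finally, starting with empty $H$, iteration of
$$R(x,y):{\sim}\exists z(R(x,z)\land H(x,z))\ /\ H(x,y)$$
generates exactly the partial functions contained in $R$. This rule violates only (G3). Generate $V$ in the same way, and then test the tiling sentence $\sigma$ and non-emptiness. ∎

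## 7 Conclusion

This article gave default rules an update semantics in a first-order Belnapian dynamic logic. For the loops of Definition 3.2, membership of the controlling monoid in $\mathbf{DS}$ is necessary and sufficient for decidability. This holds for the full language in a given database or at bounded treewidth, and for guarded correctness assertions over all finite databases. The two negations play different roles. Strong negation of facts is compatible with persistence, whereas classical negation under quantifiers in prerequisites can make even free iteration undecidable.

Two questions remain open. The first is complexity, since our proofs give no elementary bounds. The second concerns individual loops. We have classified monoids, and a particular language whose syntactic monoid lies outside $\mathbf{DS}$ may still give a decidable logic.

## Appendix A. Proof of the Timing Lemma

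Let $D'$ be $D$ together with the conclusions of $E$. Consider the instances $\phi(\bar a)$, $\phi\in\Phi$, whose parameters lie in one rigid fact or comprise at most one individual. Quantification over these tuples is guarded. Call an instance *new* if $D'$ verifies it and $D$ does not. This property is expressed by a guarded formula.

The *children* of an instance of a conjunction or disjunction are the instances of its two immediate subformulas. The children of an instance of $\exists\bar y(\lambda\land\phi)$ or $\forall\bar y(\lambda\to\phi)$ are the instances of $\phi$ at the assignments verifying $\lambda$.

Use auxiliary predicates for a directed graph whose vertices are the events and the new instances. Edges are either *weak* or *strict*. An edge means that its source occurs no earlier, respectively later, than its target. We require:

1. The conclusions of events are distinct and absent from $D$. For each event, $D'$ verifies its prerequisite and $D$ does not verify its exception.
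2. There is a strict edge from each event to its prerequisite, if that is new, and from its exception to the event, if that is new.
3. A new literal instance and the event producing it are joined by weak edges in both directions.
4. A new conjunction or universal instance has weak edges to all its new children, and a weak edge from at least one of them.
5. A new disjunction or existential instance has weak edges from all its new children, and a weak edge to at least one of them.
6. No cycle contains a strict edge.

Conditions 1–5 are guarded. In a finite graph, condition 6 says that no path has infinitely many strict edges. It is expressed by requiring
$$\mu Z.\nu Y.\,(\Box_{\rm strict}Z\land\Box_{\rm weak}Y)$$
at every source of an edge. The edge predicates serve as guards. There are finitely many sorts of vertices, and the resulting simultaneous fixed points can be rewritten as nested ones. So we obtain a $\mu\mathrm{GF}$ sentence.

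Suppose that a timing exists. Assign to each new instance the time at which it is first verified. This is the maximum of the times of its new children in case 4, and their minimum in case 5. Choose a child attaining this value and insert just the required edges. Conditions 1–6 hold.

Conversely, suppose that the graph exists. Let $\tau(v)$ be one plus the largest number of strict edges on a path from $v$. This is finite by condition 6. By conditions 3–5 and induction on formulas, if events occur at the times $\tau$, then each new instance $v$ is first verified at time $\tau(v)$. Conditions 1 and 2 now say that $\tau$ is a timing. ∎

## Appendix B. Proof of Lemma 5.2

Assume $f(s)\geq2|M|+1$ for all $s$. A non-empty word of content $\Gamma$ factors uniquely as
$$x_1b_1\cdots x_hb_hx_{h+1},$$
where the $b_i$ are letters, each $x_ib_i$ has content $\Gamma$, and each $x_i$ has smaller content. Call $h$ its *richness*.

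Begin with each non-empty input word as one unmarked box. With $s$ denoting the current number of items, repeat the following steps as long as one applies.

1. If a box has richness below $f(s)$, replace it by the letters $b_i$ and the non-empty $x_i$, the latter as unmarked boxes.
2. If an unmarked box has richness at least $f(s)$, make the concatenation of the factors $x_ib_i$ with $|M|<i\leq h-|M|$ a marked box. Split the rest as in step 1.

A marked box is anchored when it is created. It stays anchored, because later steps only refine other items. When the process stops, every box is marked and has richness at least $f(s)$, as required.

Give a box of content $\Gamma$ rank $2|\Gamma|$ if it is marked, and $2|\Gamma|+1$ otherwise. Each step replaces one box by letters and boxes of smaller rank, and the number of new items is bounded computably in $s$.

Consider the tree of all sequences of pairs consisting of an item count and a multiset of ranks that obey these bounds and start with at most $r$ boxes. It is computable and finitely branching, with computable bounds on branching. It has no infinite branch, since the multiset ordering is well-founded. By König's lemma it is finite, and exploring it yields $K$. ∎
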